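\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{paralist}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\crefname{assump}{Assumption}{Assumptions}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\BSM}{\texttt{BSM}}
\newcommand{\CR}{\texttt{CR}}
\newcommand{\PL}{\texttt{PL}}
\newcommand{\TPP}{\texttt{TPP}}
\newcommand{\AlgR}{\texttt{Log-Round}}
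\newcommand{\AlgB}{\texttt{Bandit-Log-Round}}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\OPT}{OPT}

\begin{document}
\title{Bandit Submodular Maximization:\\ From Unbiased to Concave Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a cardinality constraint, bandit coverage maximization reduces to concave
maximization. A rounding scheme that never sees the reward makes the expected
reward concave and keeps a $1-1/e$ fraction of the optimum. We show that under a
partition matroid on $d$ elements the best possible fraction is
$\Theta(1/\log d)$. First, we give a scheme, \AlgR, that attains this ratio for
all sums of matroid rank functions. It yields a bandit algorithm with
$O(\sqrt T)$ ordinary regret on the rounded problem. Second, we prove that no
concave scheme on the matroid polytope does better by more than a constant factor.
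Unless $NP=RP$, the same holds for every efficient algorithm that optimizes over a
fixed family of distributions, with any parametrization and any regularizer.
Finally, we deduce that $\Theta(1/\log d)$ is the optimal ratio of efficient
truthful-in-expectation mechanisms for public projects with explicit coverage
valuations under a partition matroid, again unless $NP=RP$.
\end{abstract}

\section{Introduction}

Many sequential decisions consist of filling several slots, such as the positions
on a page or the categories of a bundle, with items that partly substitute for one
another \citep{streeter2009assignments}. The reward is then modeled by a monotone
\emph{submodular} function $f:2^\Omega\to\mathbb{R}_{\ge0}$, one whose marginal
values $f(a|S)\triangleq f(S\cup\{a\})-f(S)$ are non-negative and shrink as $S$
grows. The feasible sets form a matroid $\cI$. The basic example is a
\emph{coverage} function, which gives the probability that a user likes at least
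one of the displayed items.

In bandit submodular maximization (\BSM), the player picks $S_t\in\cI$ in each
round $t=1,\dots,T$ and sees only the number $f_t(S_t)$. Already for coverage
functions it is NP-hard to approximate the offline optimum beyond $1-1/e$
\citep{feige1998}. Performance is therefore measured by the $\alpha$-regret
\[
\alpha\max_{S\in\cI}\sum_{t=1}^T f_t(S)-\sum_{t=1}^T f_t(S_t).
\]

\citet{zhang2019} considered the following plan for \BSM: run a continuous bandit
algorithm on the matroid polytope, and round its iterates by a scheme that does not
depend on $f_t$. They proved that in general no such scheme is unbiased for the
multilinear extension, and turned to a \emph{responsive} model in which infeasible
sets may be evaluated. However, every scheme is unbiased for an extension of its
own, namely
\[
\Phi_f(x)\triangleq\E[f(\round(x))].
\]
What matters is whether $\Phi_f$ can be made easy to optimize. The best case is a
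concave $\Phi_f$. The approximation is then paid once, in the rounding, and what
remains is ordinary bandit convex optimization \citep{flaxman2005}. For coverage
rewards under a cardinality constraint, this happens with the optimal ratio $1-1/e$
\citep{dughmi2011,pasteris2024}. For other matroids, sublinear $(1-1/e)$-regret has
been obtained by non-concave methods \citep{wan2023,wan2026,quinn2026}. Those
results do not say whether concavity had to be given up.

The question also matters when the rewards are reported by people, as in the
questionnaires that motivate the responsive model. Exact optimization over a fixed
family of distributions can be made truthful by payments, while approximate
optimization in general cannot. For this reason, concave rounding is the main known
route to truthful constant-factor mechanisms for coverage valuations
\citep{dughmi2011convex,dughmi2011}.

We therefore ask for the best approximation ratio in three problems:
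\begin{compactitem}
\item \CR: Concave Rounding, where $\Phi_f$ must be concave for every reward $f$;
\item \PL: Proper Learning, where an efficient player draws its sets from a fixed
family of distributions and has no regret against that same family; and
\item \TPP: Truthful Public Projects, where an efficient mechanism picks one
feasible set for agents who report their valuations.
\end{compactitem}

Under a partition matroid on $d$ elements, all three have the answer
$\Theta(1/\log d)$. On the positive side, \AlgR\ attains this ratio for all sums of
matroid rank functions. On the negative side, coverage functions suffice. The bound
for \CR\ is unconditional, and the bounds for \PL\ and \TPP\ assume $NP\ne RP$. In
particular, none of the three problems admits a constant ratio for general
matroids, although $1-1/e$ is attainable without these requirements
\citep{calinescu2011}. To our knowledge, this is the first super-constant
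separation between truthful-in-expectation mechanisms and ordinary algorithms for
explicitly given coverage valuations.

These results have two limits. They do not improve any $(1-1/e)$-regret bound;
rather, they show that such bounds cannot be obtained by exact learning over a
relaxed action set. Also, the positive results extend to transversal matroids, but
we do not know whether they hold for all matroids.

\cref{tab:compare} places the results next to earlier ones. \cref{app:related}
discusses more of the literature and the sources of our techniques.

\begin{table}[tbh]
\caption{Ratios of efficient truthful-in-expectation mechanisms. All positive
entries come from concave rounding. MRS stands for matroid rank sums.}
\label{tab:compare}
\centering\small
\begin{tabular}{llll}
\toprule
Constraint & Functions & Ratio & Reference\\
\midrule
Auction & MRS & $1-1/e$ & \citet{dughmi2011convex}\\
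Cardinality & MRS & $1-1/e$ & \citet{dughmi2011}\\
Cardinality & Submodular, value oracle & $d^{-\Omega(1)}$ & \citet{dughmi2011limits}\\
\midrule
Partition matroid & MRS & $\Omega(1/\log d)$ & \textbf{this work}\\
Partition matroid & Explicit coverage & $O(1/\log d)$ & \textbf{this work}\\
\bottomrule
\multicolumn{4}{l}{\footnotesize For MRS functions other than explicit coverage,
efficiency presumes an oracle for expected values.}
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Partition Matroid}
For $k,b\ge2$, the ground set is $\Omega=[k]\times[b]$, of size $d=kb$. We call
$\Omega_j=\{j\}\times[b]$ the $j$-th \emph{part}, and the second coordinate of an
element its \emph{label}. The family $\cI$ consists of the sets with at most one
element in each part. Its polytope is
\[
\cK=\Big\{x\in\mathbb{R}_{\ge0}^\Omega:\ \sum_{a\in\Omega_j}x_a\le1
\text{ for all }j\Big\}.
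\]
We write $\OPT(f)=\max_{S\in\cI}f(S)$, and $\ip{f}{\nu}=\E_{S\sim\nu}[f(S)]$ for a
distribution $\nu$ on $\cI$.

\paragraph{Coverage Functions and Matroid Rank Sums}
A coverage function has the form $f(S)=\sum_C w_C\one\{S\cap C\ne\varnothing\}$,
with weights $w_C\ge0$ on non-empty \emph{cells} $C\subseteq\Omega$. By M\"obius
inversion, $f$ determines its weights. It is \emph{explicit} if it is given as the
sorted list of its cells of positive weight, together with rational weights. A
\emph{matroid rank sum} (MRS) is a non-negative combination of rank functions of
matroids on $\Omega$, which need not be related to $\cI$. Coverage functions are the
case of rank one. Weighted rank functions, and hence facility location objectives,
are also MRS.

\paragraph{Rounding Schemes}
A rounding scheme assigns to each $x\in\cK$ a random set $\round(x)\in\cI$, without
reference to $f$. It is \emph{concave with ratio $\alpha$} for a class of functions
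if, for every $f$ in the class, $\Phi_f$ is concave on $\cK$ and
\[
\Phi_f(\one_I)\ge\alpha f(I)\qquad\text{for all }I\in\cI .
\]
In mechanism design, such schemes are called convex rounding schemes.

\paragraph{Ranges and Proper Learners}
A \emph{range} is any set $\cD$ of distributions on $\cI$. It has ratio $\alpha$ if
$\sup_{\nu\in\cD}\ip f\nu\ge\alpha\OPT(f)$ for every $f$ in the class. A player is
\emph{proper} for $\cD$ if in each round it selects a member of $\cD$ and draws
$S_t$ from it. Its \emph{ordinary regret} is
\[
\sup_{\nu\in\cD}\sum_{t=1}^T\ip{f_t}{\nu}-\E\sum_{t=1}^Tf_t(S_t).
\]
The laws of $\round(x)$ for $x\in\cK$ form the range of a rounding scheme.

\section{Concave Rounding under a Partition Matroid}\label{sec:upper}

In this section, we construct \AlgR\ and then use it to solve \PL\ with bandit
feedback.

\subsection{A Logarithmic Rounding Scheme}

The obvious scheme lets each part select element $a$ with probability $x_a$. If a
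cell has masses $y$ and $y'$ in two parts, it is then hit with probability
$y+y'-yy'$, which is not concave. To add curvature, let each part instead select $a$
with probability $p(x_a)$, for an increasing concave function $p$. A cell $C$ is now
missed with probability
\[
\prod_{j=1}^k\Big(1-\sum_{a\in C\cap\Omega_j}p(x_a)\Big).
\]
This product is convex if every factor is log-convex. By the Cauchy--Schwarz
inequality, the $j$-th factor is log-convex as soon as
\begin{equation}\label{eq:budget}
\sum_{a\in C\cap\Omega_j}\Big(p(x_a)+\frac{p'(x_a)^2}{|p''(x_a)|}\Big)\le1 .
\end{equation}

For the choice $p(z)=1-e^{-z}$ of \citet{dughmi2011convex}, each summand equals $1$.
That is enough in an auction, where a cell meets each part at most once. Here a cell
may contain a whole part, so $b$ elements must share the budget in
\eqref{eq:budget}. We give element $a$ a share proportional to $x_a+1/b$. Since
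$|p''|/(p')^2=(1/p')'$, this makes $1/p'$ grow logarithmically. Accordingly, we define
\begin{equation}\label{eq:p}
p(z)\triangleq\int_0^z\frac{\mathrm ds}{4+4\ln(1+bs)},
\qquad
\alpha_b\triangleq\frac1{4+4\ln(1+b)} .
\end{equation}
We also write $q_j(x)\triangleq1-\sum_{a\in\Omega_j}p(x_a)$. As $p(z)\le z/4$, we
have $q_j(x)\ge3/4$ on $\cK$. The scheme is given in \cref{alg:round}.

\begin{algorithm}[htb]
\caption{\AlgR}\label{alg:round}
\begin{algorithmic}[1]
\Require a point $x\in\cK$
\Ensure a set $S\in\cI$
\For{$j=1,\dots,k$, independently}
\State Select $a\in\Omega_j$ with probability $p(x_a)$, and nothing with
probability $q_j(x)$
\EndFor
\State Let $S$ be the set of selected elements
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Proof in \cref{app:round}]\label{thm:round}
\AlgR\ is concave with ratio $\alpha_b$ for the class of MRS functions. Moreover,
$\Phi_f$ is non-decreasing in every coordinate.
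\end{theorem}

The scheme also applies to a transversal matroid with presentation
$(E_1,\dots,E_k)$, and hence to partition matroids with arbitrary capacities. We
make the $j$-th part a copy of $E_j$, padded with worthless elements, and play the
image of $S$. Adding parallel copies and loops preserves the MRS property.

\subsection{A Proper Bandit Algorithm}

A single feasible play gives an unbiased estimate of $\nabla\Phi_{f_t}$, so no
smoothing or exploration phase is needed. \cref{alg:bandit} feeds this estimate to
exponential weights in each part.

\begin{algorithm}[htb]
\caption{\AlgB}\label{alg:bandit}
\begin{algorithmic}[1]
\Require horizon $T$, step size $\eta$
\Ensure $S_1,S_2,\dots\in\cI$
\State $x_{1,a}\gets1/b$ for all $a\in\Omega$
\For{$t=1,\dots,T$}
\State Play $S_t=\AlgR(x_t)$ and observe $f_t(S_t)$
\State For each $j$ and $a\in\Omega_j$, set
\[
\ell_{t,a}\gets\big(1-f_t(S_t)\big)\,p'(x_{t,a})
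\Big(\frac{\one\{a\in S_t\}}{p(x_{t,a})}
-\frac{\one\{S_t\cap\Omega_j=\varnothing\}}{q_j(x_t)}\Big)
\]
\State Set $x_{t+1,a}\propto x_{t,a}\exp(-\eta\ell_{t,a})$, normalized to sum to $1$
in each part
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assump}\label{as:f}
The functions $f_1,\dots,f_T$ are fixed in advance, are MRS, and are at most $1$ on
$\cI$.
\end{assump}

\begin{theorem}[Proof in \cref{app:bandit}]\label{thm:bandit}
Under \cref{as:f}, \cref{alg:bandit} with $\eta=\sqrt{\ln b/(bT)}$ is proper for the
range of \AlgR, and
\[
\max_{x\in\cK}\sum_{t=1}^T\Phi_{f_t}(x)-\E\sum_{t=1}^Tf_t(S_t)
\le\frac43\,k\sqrt{bT\ln b}.
\]
\end{theorem}

\section{Impossibility Results}\label{sec:lower}

In this section, we show that the logarithm is necessary. We begin with schemes on
the matroid polytope, and then allow arbitrary ranges.

\subsection{Schemes on the Matroid Polytope}

Suppose that $x$ is uniform on $m$ labels in every part, and let $u_m$ be the
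expected fraction of parts that select one of those labels. The uniform point on
$2m$ labels is the midpoint of two such points. Consider a reward in which labels
from different halves overlap and labels from the same half do not. At the midpoint,
overlaps cost about $u_{2m}^2$. Concavity forces the scheme to make up for this loss
by filling more parts, so $u_{2m}\ge u_m+\Omega(u_m^2)$. There is room for $\log_2b$
doublings and $u_m$ cannot exceed $1$. Hence $u_1=O(1/\log b)$.

\begin{theorem}[Proof in \cref{app:polytope}]\label{thm:polytope}
If a rounding scheme is concave with ratio $\alpha$ for coverage functions, then
\[
\alpha\le\frac1k+\frac4{\lfloor\log_2b\rfloor}.
\]
\end{theorem}

The scheme may correlate the parts arbitrarily and need not be efficient. Ratio
$1/k$ is attained by filling only one uniformly random part, which makes $\Phi_f$
linear. So the optimal ratio for \CR\ is $\Theta(1/\min\{k,\log b\})$.

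\subsection{Arbitrary Ranges and Regularizers}

\cref{thm:polytope} leaves several ways out. One could lift to a larger domain, add
a regularizer, or use a range that is tractable for some reason other than
concavity. The following notion covers all of them.

Set $k=b=n$, and let $\cC_n$ be the class of explicit coverage functions of total
weight at most $1$. For a randomized algorithm that maps $f\in\cC_n$ to a set in
$\cI$, let $\nu_f$ denote the law of its output.

\begin{definition}\label{def:leader}
The algorithm is an \emph{$(\alpha,\epsilon)$-leader} if there is a function
$\pi:\cC_n\to\mathbb{R}$ such that, for all $f,g\in\cC_n$,
\begin{align}
\ip f{\nu_f}-\pi(f)&\ge\ip f{\nu_g}-\pi(g)-\epsilon,\label{eq:leader}\\
\ip f{\nu_f}&\ge\alpha\OPT(f)-\epsilon.\label{eq:approx}
\end{align}
\end{definition}

The function $\pi$ need not be computable. For example, suppose that $\nu_f$
maximizes $\ip f\nu-R(\nu)$ up to $\epsilon$ over some range, for some regularizer
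$R$. Then \eqref{eq:leader} holds with $\pi(f)=R(\nu_f)$.

In this generality there is no midpoint to work with, and NP-hardness takes its
place. We build a reward on $2m$ labels in which the low-overlap choice of halves
encodes a maximum cut. Unless the algorithm fills more parts when the number of
labels doubles, its behavior reveals the value of that cut.

\begin{theorem}[Proof in \cref{app:leader}]\label{thm:leader}
There is a constant $C_0$ with the following property. Unless $NP=RP$, no algorithm
with expected polynomial running time is a
$\big(C_0/\log_2n,\ (\log_2n)^{-4}\big)$-leader for all large $n$.
\end{theorem}

The permitted error is only inverse polylogarithmic, so the theorem applies to online
algorithms with any polynomial rate of convergence.

\begin{corollary}[Proof in \cref{app:leader}]\label{cor:proper}
Let $\cD_n$ be any ranges with ratio $C_0/\log_2n$ for $\cC_n$, and let $\beta>0$.
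Unless $NP=RP$, no polynomial-time player is proper for $\cD_n$ and has ordinary
regret at most $\mathrm{poly}(n)\,T^{1-\beta}$ for all large $n$. This holds even if
each $f_t\in\cC_n$ is revealed in full after round $t$.
\end{corollary}

Thus responsive or full-information feedback improves the ratio of \AlgB\ by at most
a constant factor.

\section{Truthful Public Projects}\label{sec:truthful}

In a public projects problem \citep{papadimitriou2008}, each agent $i$ reports a
valuation $f_i$. The mechanism chooses one set $S\in\cI$ and charges payments. Its
ratio is the worst-case quotient of the expected welfare $\E\sum_if_i(S)$ by
$\OPT(\sum_if_i)$. It is \emph{truthful in expectation} if reporting $f_i$ maximizes
the expected value minus payment of agent $i$, whatever the other agents report.

With a single agent, truthfulness is exactly \eqref{eq:leader} with $\epsilon=0$ and
$\pi$ equal to the expected payment. In the other direction, we can maximize the
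rounded extension of the reported welfare and charge Vickrey--Clarke--Groves
payments.

\begin{theorem}[Proof in \cref{app:truthful}]\label{thm:truthful}
For explicit coverage valuations under a partition matroid, the following hold.
\begin{compactenum}[(i)]
\item For any number of agents, there is a truthful-in-expectation mechanism with
ratio $\alpha_b=\Omega(1/\log d)$ and expected polynomial running time.
\item Unless $NP=RP$, no such mechanism has ratio $2C_0/\log_2d$ for all large $d$,
even with one agent.
\end{compactenum}
\end{theorem}

\section{Conclusion}

We asked how much of the optimum survives when a function-independent rounding scheme
must produce a concave problem. Under a partition matroid the answer is a
$\Theta(1/\log d)$ fraction, and the same threshold governs proper learning and
truthful mechanisms. Both sides reflect one relation: each doubling of the number of
useful labels must lower the reciprocal of the fill rate by a constant. It remains
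open whether a polylogarithmic loss suffices for every matroid.

\newpage
\appendix

\section{Further Related Work}\label{app:related}

\citet{streeter2008} and \citet{streeter2009assignments} obtained sublinear
$(1-1/e)$-regret for cardinality and assignment constraints. \citet{wan2023} used a
rounded extension for partition matroids that is DR-submodular but not concave.
\citet{wan2026} and \citet{quinn2026} handle general matroids with regret of order
$T^{2/3}$, and \citet{nikolaou2026} obtain order $\sqrt T$ under a cardinality
constraint. The concave relaxations of \citet{karimi2017} and \citet{sisalem2024}
bound the expected reward within a constant factor but are not equal to it. Our
impossibility results therefore do not apply to them.

\citet{papadimitriou2008} and \citet{buchfuhrer2010} proved lower bounds for
deterministic truthful mechanisms for public projects, in the latter case also with
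coverage valuations. Concave rounding, introduced by \citet{dughmi2011convex},
escapes such bounds through randomization. We follow that paper in applying a concave
map to each coordinate, in describing the second differences of a rank function by
parallel classes, and in sampling exactly from approximate solutions. The function
\eqref{eq:p}, and the treatment of many interacting elements within one part, are new.
The analysis of \cref{alg:bandit} is the usual one for exponential weights
\citep{auer2002}.

The closest lower bound is that of \citet{dughmi2011limits} for general submodular
valuations in the value oracle model. \citet{dobzinski2012} gave a computational
version for auctions with specially encoded valuations. The idea of amplifying a gap
along a sequence of doubling scales comes from these works. Their polynomial bounds
cannot hold for coverage functions in our setting, by \cref{thm:truthful}(i). Our
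argument doubles the number of labels per part, and gains only a quadratic term at
each step. Recovering a utility from the allocation rule, as in \cref{lem:utility},
is a discrete form of the envelope formula of \citet{myerson1981}.

\section{Proof of \cref{thm:round}}\label{app:round}

We prove a quantitative form of concavity, which is also needed in
\cref{app:truthful}. Fix $x\in\cK$ and let $S=\AlgR(x)$. For $a\in\Omega_j$, define
\[
Z_j\triangleq\frac{\one\{S\cap\Omega_j=\varnothing\}}{q_j(x)},
\qquad
G_a\triangleq\E[f(a|S\setminus\Omega_j)]=\E[Z_j\,f(a|S)].
\]
The last equality holds because the parts are independent.

\begin{lemma}\label{lem:hessian}
For every MRS function $f$, we have $\partial_a\Phi_f(x)=p'(x_a)G_a$, and
\[
\xi^\top\nabla^2\Phi_f(x)\,\xi\le-\frac13\sum_{a\in\Omega}|p''(x_a)|\,G_a\,\xi_a^2
\qquad\text{for all }\xi\in\mathbb{R}^\Omega .
\]
\end{lemma}

\begin{proof}
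Both claims are linear in $f$, so assume that $f$ is the rank function of a matroid.

As a function of the selection probabilities, $\E[f(S)]$ is affine in those of any
single part. Its derivative in the probability of $a$ is $G_a$, which gives the first
claim. Its second derivative vanishes for two elements of one part. For
$a\in\Omega_j$ and $a'\in\Omega_{j'}$ with $j\ne j'$, the second derivative is
$\E[Z_jZ_{j'}\Delta_{aa'}(S)]$, where
\[
\Delta_{aa'}(S)=f(S\cup\{a,a'\})-f(S\cup\{a\})-f(S\cup\{a'\})+f(S).
\]
The elements with $f(a|S)=1$ split into the parallel classes of the matroid
contracted by $S$. For $a\neq a'$, we have $\Delta_{aa'}(S)=-1$ if both lie in the
same class, and $\Delta_{aa'}(S)=0$ otherwise.

For a class $P$ and a part $j$, put
\[
X_{P,j}=\sum_{a\in P\cap\Omega_j}p'(x_a)\xi_a,
\qquad
Y_{P,j}=\sum_{a\in P\cap\Omega_j}|p''(x_a)|\xi_a^2 .
\]
Since $p''<0$, the chain rule gives
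\begin{align}
\xi^\top\nabla^2\Phi_f(x)\,\xi
&=\E\sum_P\Big[-\sum_jZ_jY_{P,j}-\sum_{j\ne j'}Z_jZ_{j'}X_{P,j}X_{P,j'}\Big]
\notag\\
&\le\E\sum_P\sum_j\big[-Z_jY_{P,j}+Z_j^2X_{P,j}^2\big].\label{eq:hess}
\end{align}
In the last step we dropped the terms $-(\sum_jZ_jX_{P,j})^2$.

By \eqref{eq:p}, $|p''(z)|/p'(z)^2=(1/p')'(z)=4b/(1+bz)$. Hence
\[
\sum_{a\in\Omega_j}\frac{p'(x_a)^2}{|p''(x_a)|}
=\frac14\sum_{a\in\Omega_j}\Big(x_a+\frac1b\Big)\le\frac12 ,
\]
and the Cauchy--Schwarz inequality yields $X_{P,j}^2\le Y_{P,j}/2$. Also,
$q_j(x)\ge3/4$ implies $Z_j^2\le\frac43Z_j$. So \eqref{eq:hess} is at most
\[
-\frac13\,\E\sum_P\sum_jZ_jY_{P,j}=-\frac13\sum_a|p''(x_a)|G_a\xi_a^2 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of \cref{thm:round}]
Since $G_a\ge0$, \cref{lem:hessian} shows that $\Phi_f$ is concave and
non-decreasing. At $x=\one_I$ with $I=\{a_1,\dots,a_r\}$, each element of $I$ is kept
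independently with probability $p(1)\ge p'(1)=\alpha_b$. By submodularity,
\[
\Phi_f(\one_I)=p(1)\sum_{i=1}^r\E\big[f(a_i\,|\,S\cap\{a_1,\dots,a_{i-1}\})\big]
\ge\alpha_b\sum_{i=1}^rf(a_i\,|\,\{a_1,\dots,a_{i-1}\})=\alpha_bf(I).
\qedhere
\]
\end{proof}

\section{Proof of \cref{thm:bandit}}\label{app:bandit}

\begin{proof}
The algorithm is proper by construction. Let $\E_t$ denote expectation given the
rounds before $t$. For $a\in\Omega_j$, independence of the parts gives
\[
\E_t[\ell_{t,a}]
=p'(x_{t,a})\,\E_t\big[f_t(S_t\setminus\Omega_j)
-f_t\big((S_t\setminus\Omega_j)\cup\{a\}\big)\big]
=-\partial_a\Phi_{f_t}(x_t).
\]
Since $p'\le1/4$ and $q_j\ge3/4$, we have $\ell_{t,a}\ge-1/3$. The two events in the
definition of $\ell_{t,a}$ are disjoint, and $p(z)\ge zp'(z)$ by concavity. Therefore
\[
\sum_{a\in\Omega_j}x_{t,a}\E_t[\ell_{t,a}^2]
\le\sum_{a\in\Omega_j}x_{t,a}\,p'(x_{t,a})^2
\Big(\frac1{p(x_{t,a})}+\frac1{q_j(x_t)}\Big)
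\le\frac b4+\frac1{12}\le\frac b3 .
\]

By monotonicity, $\sum_t\Phi_{f_t}$ has a maximizer $x^*$ whose coordinates sum to
$1$ in each part. We have $\eta\ell_{t,a}\ge-1$, and $e^{-z}\le1-z+z^2$ for $z\ge-1$.
Telescoping the relative entropy of $x^*$ with respect to $x_t$ in part $j$ thus gives
\[
\sum_{t=1}^T\sum_{a\in\Omega_j}\ell_{t,a}(x_{t,a}-x_a^*)
\le\frac{\ln b}\eta+\eta\sum_{t=1}^T\sum_{a\in\Omega_j}x_{t,a}\ell_{t,a}^2 .
\]
We sum over the parts, take expectations, and use the concavity of $\Phi_{f_t}$ to get
\[
\E\sum_{t=1}^T\big[\Phi_{f_t}(x^*)-\Phi_{f_t}(x_t)\big]
\le k\Big(\frac{\ln b}\eta+\frac{\eta bT}3\Big)=\frac43k\sqrt{bT\ln b}.
\]
Finally, $\E_t[f_t(S_t)]=\Phi_{f_t}(x_t)$.
\end{proof}

\section{Proof of \cref{thm:polytope}}\label{app:polytope}

The following notation is also used in \cref{app:leader}. Let $\rho_m(S)$ be the
fraction of parts $j$ such that $S$ meets $\{j\}\times[m]$. This is a coverage
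function. When $m$ is fixed and $2m\le b$, we give the labels $1,\dots,m$
\emph{color} $0$ and the labels $m+1,\dots,2m$ color $1$. We write $C_{j,\theta}$ for
the set of elements of part $j$ with color $\theta$.

\begin{proof}
Replace the scheme by $x\mapsto\sigma^{-1}(\round(\sigma x))$, where $\sigma$
permutes the labels of each part uniformly and independently. Coverage functions are
closed under relabeling, so the new scheme is still concave with ratio $\alpha$. In
addition, it commutes in law with such permutations.

Let $x^m$ equal $1/m$ on $[k]\times[m]$ and $0$ elsewhere, and put
$u_m=\E[\rho_m(\round(x^m))]$. The point $x^1$ is the indicator of a feasible set, so
$u_1\ge\alpha$.

Fix $m$ with $2m\le b$. For a uniformly random ordered pair $(i,j)$ of distinct
parts, consider the coverage function
\[
g(S)=\Pr_{i,j}\big[S\cap(C_{i,0}\cup C_{j,1})\ne\varnothing\big].
\]
For either color, $g(S)$ is at least the fraction of parts in which $S$ has that
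color. Let $\tilde x^m$ be obtained from $x^m$ by exchanging the colors in all parts.
Then $\Phi_g(x^m)\ge u_m$ and $\Phi_g(\tilde x^m)\ge u_m$. Since
$x^{2m}=(x^m+\tilde x^m)/2$, concavity gives
\begin{equation}\label{eq:mid}
\Phi_g(x^{2m})\ge u_m .
\end{equation}

On the other hand, for $S\in\cI$ we have
\[
g(S)=\rho_{2m}(S)-\Pr_{i,j}[S\text{ meets both }C_{i,0}\text{ and }C_{j,1}].
\]
Let $S=\round(x^{2m})$ and $\rho=\rho_{2m}(S)$. The law of $S$ is invariant under
exchanging the colors in any one part. So, given the set of parts in which $S$ has a
colored element, the colors are independent and uniform. Thus
\[
\Phi_g(x^{2m})=u_{2m}-\frac14\,\E\Big[\frac{\rho(k\rho-1)}{k-1}\Big].
\]
The quantity in brackets is non-negative because $k\rho$ is an integer. It is
therefore at least $\rho(\rho-1/k)$. By \eqref{eq:mid} and Jensen's inequality,
\[
u_{2m}\ge u_m
\qquad\text{and}\qquad
u_{2m}-u_m\ge\frac14u_{2m}\Big(u_{2m}-\frac1k\Big).
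\]

We may assume that $\alpha>1/k$. Then $\delta_m\triangleq u_m-1/k$ is positive for
every power of two $m\le b$, and
$\delta_{2m}-\delta_m\ge\delta_m\delta_{2m}/4$. Equivalently,
$1/\delta_m\ge1/\delta_{2m}+1/4$. Summing over the $\lfloor\log_2b\rfloor$ doublings
gives $\alpha-1/k\le\delta_1\le4/\lfloor\log_2b\rfloor$.
\end{proof}

\section{Proof of \cref{thm:leader}}\label{app:leader}

We use the following gap version of Max-Cut.

\begin{lemma}[\citealp{berman1999}]\label{lem:maxcut}
There are rational constants $0<s<c\le1$ such that, for $3$-regular loopless graphs,
it is NP-hard to distinguish the following cases.
\begin{compactitem}
\item \textsc{Yes}: some cut contains at least a $c$ fraction of the edges.
\item \textsc{No}: every cut contains at most an $s$ fraction of the edges.
\end{compactitem}
\end{lemma}

We fix the constants
\[
\lambda=\min\Big\{\frac18,\frac{c-s}4\Big\},
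\qquad\kappa=\frac{1-\lambda c}2,
\qquad C_0=\frac{40}{\lambda^2}.
\]

\subsection{The Utility of a Leader}

Consider an $(\alpha,\epsilon)$-leader. Let $\Gamma$ be the group of permutations of
$\Omega$ that map parts to parts. We symmetrize the algorithm: we relabel its input
by a uniformly random $\sigma\in\Gamma$, and apply $\sigma^{-1}$ to its output. We
average $\pi$ over $\Gamma$ in the same way. This preserves \eqref{eq:leader},
\eqref{eq:approx} and expected polynomial time. Define the \emph{utility}
\[
\Psi(f)\triangleq\ip f{\nu_f}-\pi(f)+\pi(0).
\]
After symmetrization, $\Psi$ is invariant under $\Gamma$, and $\nu_f$ is invariant
under every $\sigma\in\Gamma$ that fixes $f$. We have $\Psi(0)=0$, and
\eqref{eq:leader} becomes
\begin{equation}\label{eq:subgrad}
\Psi(f)\ge\Psi(g)+\ip{f-g}{\nu_g}-\epsilon\qquad\text{for all }f,g\in\cC_n .
\end{equation}

\begin{lemma}\label{lem:utility}
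For every $f\in\cC_n$ and every integer $M\ge1$,
\[
\frac\alpha2\OPT(f)-3\epsilon\le\Psi(f)\le\ip f{\nu_f}+\epsilon,
\qquad
\Big|\Psi(f)-\frac1M\sum_{i=1}^M\ip f{\nu_{if/M}}\Big|\le\frac1M+M\epsilon .
\]
\end{lemma}

\begin{proof}
Applying \eqref{eq:subgrad} to the pair $(0,f)$ gives the upper bound on $\Psi(f)$.
Applying it to $(f/2,0)$ gives $\Psi(f/2)\ge-\epsilon$. Applying it to $(f,f/2)$, and
using \eqref{eq:approx} for $f/2$, then gives the lower bound.

For the last claim, put $A_i=\ip f{\nu_{if/M}}\in[0,1]$. Using \eqref{eq:subgrad} in
both directions,
\[
\frac{A_{i-1}}M-\epsilon\le\Psi\Big(\frac iMf\Big)-\Psi\Big(\frac{i-1}Mf\Big)
\le\frac{A_i}M+\epsilon .
\]
Now sum over $i=1,\dots,M$.
\end{proof}

The last bound lets us estimate $\Psi(f)$ by running the algorithm, without access to
$\pi$.

\subsection{The Doubling Step}

Let $H$ be a $3$-regular loopless graph on $N$ vertices, and set $n=N^2$. We assign
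$N$ of the $n$ parts to each vertex. Fix $m$ with $2m\le n$, and color the labels as
in \cref{app:polytope}.

For a set $S$ and a vertex $v$, let $y_{v,\theta}$ be the fraction of the parts of
$v$ in which $S$ has an element of color $\theta$. Let $y_v$ be the fraction in which
it has an element of either color. Below, $\E_v$ averages over vertices, $\E_{vw}$
over oriented edges, and $\E_\theta$ over the two colors. Define
\begin{align*}
f^{\mathrm{cut}}&=\E_{vw}\E_\theta
\big[y_{v,\theta}+y_{w,\theta}-y_{v,\theta}y_{w,\theta}\big],
&f^{\mathrm{bal}}&=\tfrac12\,\E_v\big[2y_v-y_v^2\big],\\
f_m&=\lambda f^{\mathrm{cut}}+(1-\lambda)f^{\mathrm{bal}},
&h_m&=\rho_m-\kappa\rho_m^2 .
\end{align*}
The term $f^{\mathrm{cut}}$ rewards different colors on adjacent vertices. The term
$f^{\mathrm{bal}}$ penalizes sets that avoid overlaps by concentrating on a few
vertices. The reference function $h_m$ does not depend on the edges of $H$.

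All of these are coverage functions. Indeed, if $S$ meets two independent random
cells with probabilities $Y$ and $Y'$, then it meets their union with probability
$Y+Y'-YY'$. Moreover, $h_m=\kappa(2\rho_m-\rho_m^2)+(1-2\kappa)\rho_m$ with
$\kappa\le1/2$. So $f_m$ and $h_m$ belong to $\cC_n$ and can be written down in
polynomial time.

For $S\in\cI$, we have $y_v=y_{v,0}+y_{v,1}$ and $\E_v[y_v]=\rho_{2m}(S)$. Put
$z_v=y_{v,0}-y_{v,1}$. Since $H$ is regular,
\begin{equation}\label{eq:forms}
f^{\mathrm{cut}}(S)=\rho_{2m}(S)-\frac14\E_{vw}[y_vy_w+z_vz_w],
\qquad
f^{\mathrm{bal}}(S)=\rho_{2m}(S)-\frac12\E_v[y_v^2].
\end{equation}
In particular, $0\le f_m\le\rho_{2m}$ on $\cI$.

\begin{lemma}\label{lem:yes}
In the \textsc{Yes} case, $\Psi(f_m)\ge\Psi(h_m)-\frac1{2N}-\epsilon$.
\end{lemma}

\begin{proof}
Fix a cut with at least a $c$ fraction of the edges. Let $f^*$ be obtained from $f_m$
by exchanging the two colors in all parts that belong to one side of the cut. By
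invariance, $\Psi(f^*)=\Psi(f_m)$.

Draw $S\sim\nu_{h_m}$, and let $S'=S\cap([n]\times[m])$ and $\rho=\rho_m(S)$. Let
$y_v$ be the fraction of the parts of $v$ that meet $S'$. By monotonicity and
\eqref{eq:forms},
\[
f^*(S)\ge f^*(S')=\rho-\frac\lambda2\,\E_{vw}\big[\one\{vw\text{ is not cut}\}\,
y_vy_w\big]-\frac{1-\lambda}2\,\E_v[y_v^2].
\]
The function $h_m$ is fixed by all permutations of the parts. Hence, given $\rho$,
the parts that meet $S'$ form a uniformly random set of size $\rho n$. Two distinct
parts both belong to it with probability at most $\rho^2$. It follows that
$\E[y_vy_w|\rho]\le\rho^2$ for $v\ne w$, and $\E[y_v^2|\rho]\le\rho^2+1/N$. Thus
\[
\E[f^*(S)|\rho]\ge\rho-\frac{\lambda(1-c)+1-\lambda}2\,\rho^2-\frac1{2N}
=\rho-\kappa\rho^2-\frac1{2N}.
\]
So $\ip{f^*-h_m}{\nu_{h_m}}\ge-1/(2N)$, and \eqref{eq:subgrad} completes the proof.
\end{proof}

\begin{lemma}\label{lem:no}
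In the \textsc{No} case,
$\Psi(h_{2m})\ge\Psi(f_m)+\lambda^2\big(\Psi(f_m)-\epsilon\big)_+^2-\epsilon$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:pointwise}
f_m(S)\le h_{2m}(S)-\lambda^2\rho_{2m}(S)^2\qquad\text{for all }S\in\cI .
\end{equation}
Let $\rho=\rho_{2m}(S)$ and $D=(\E_v[(y_v-\rho)^2])^{1/2}$. By regularity and the
Cauchy--Schwarz inequality, any two functions $\phi,\psi$ on the vertices satisfy
\begin{equation}\label{eq:cs}
|\E_{vw}[\phi_v\psi_w]|\le(\E_v[\phi_v^2])^{1/2}(\E_v[\psi_v^2])^{1/2}.
\end{equation}
This gives
\[
\E_{vw}[y_vy_w]=\rho^2+\E_{vw}[(y_v-\rho)(y_w-\rho)]\ge\rho^2-D^2 .
\]
Next, let $z'_v$ be the point of $[-\rho,\rho]$ nearest to $z_v$. Since
$|z_v|\le y_v$, we have $|z_v-z'_v|\le|y_v-\rho|$. The form $\E_{vw}[z'_vz'_w]$ is
multilinear, so its minimum over the cube $[-\rho,\rho]^N$ is attained at a corner.
In the \textsc{No} case, this minimum is at least $(1-2s)\rho^2$. Using \eqref{eq:cs}
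again,
\[
\E_{vw}[z_vz_w]\ge(1-2s)\rho^2-2\rho D-D^2 .
\]
Substituting both bounds into \eqref{eq:forms}, we obtain
\[
f^{\mathrm{cut}}(S)\le\rho-\frac{1-s}2\rho^2+\frac{\rho D+D^2}2,
\qquad
f^{\mathrm{bal}}(S)=\rho-\frac{\rho^2+D^2}2 .
\]
Therefore
\[
f_m(S)\le\rho-\frac{1-\lambda s}2\rho^2+\frac{\lambda\rho D}2-\frac{1-2\lambda}2D^2
\le\rho-\Big(\frac{1-\lambda s}2-\frac{\lambda^2}4\Big)\rho^2 .
\]
Here we used $1-2\lambda\ge1/2$ and $\lambda\rho D/2-D^2/4\le\lambda^2\rho^2/4$. The
last coefficient equals $\kappa+\lambda(c-s)/2-\lambda^2/4$. It is at least
$\kappa+\lambda^2$ because $c-s\ge4\lambda$. This proves \eqref{eq:pointwise}.

By \eqref{eq:subgrad} and \eqref{eq:pointwise},
\[
\Psi(h_{2m})\ge\Psi(f_m)+\lambda^2\ip{\rho_{2m}^2}{\nu_{f_m}}-\epsilon .
\]
Finally, $\ip{\rho_{2m}}{\nu_{f_m}}\ge\ip{f_m}{\nu_{f_m}}\ge(\Psi(f_m)-\epsilon)_+$
by \cref{lem:utility}, and Jensen's inequality gives the claim.
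\end{proof}

\subsection{Deciding Max-Cut}

\begin{proof}[Proof of \cref{thm:leader}]
Suppose that the algorithm in the statement exists. We use it to decide the problem
of \cref{lem:maxcut} for all large $N$. With $n=N^2$, set
\[
L=\lfloor\log_2n\rfloor,\qquad
\alpha=\frac{20}{\lambda^2L},\qquad
\epsilon=L^{-4},\qquad
\tau=\frac1{\lambda^2L^2}=\frac{\lambda^2\alpha^2}{400}.
\]
The algorithm is an $(\alpha,\epsilon)$-leader. For large $N$, we have
$2/N\le\tau\le1$. Also, $\epsilon=\lambda^4\tau^2\le\tau^2/4096$ and
$3\epsilon\le\alpha/20$. Write
\[
U_i=\Psi(h_{2^i})\quad(0\le i\le L),\qquad W_i=\Psi(f_{2^i})\quad(0\le i<L).
\]
In the \textsc{Yes} case, \cref{lem:yes} gives $W_i\ge U_i-\tau/2$ for every $i<L$.

We claim that in the \textsc{No} case, $W_i<U_i-\tau$ for some $i<L$. Suppose
otherwise. Then \cref{lem:no} and $\epsilon\le\tau$ give
\begin{equation}\label{eq:rec}
U_{i+1}\ge U_i-2\tau+\lambda^2(U_i-2\tau)_+^2\qquad\text{for all }i<L .
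\end{equation}
By \cref{lem:utility}, $U_i\le2$ for all $i$. Since $\OPT(h_1)=1-\kappa\ge1/2$, the
same lemma gives $U_0\ge\alpha/4-3\epsilon\ge\alpha/5$. If $U_i\ge\alpha/5$, then
$2\tau\le\lambda^2U_i^2/8\le U_i/10$, and \eqref{eq:rec} yields
\[
U_{i+1}\ge U_i+\lambda^2U_i^2\Big(\frac{81}{100}-\frac18\Big)
\ge U_i+\frac{\lambda^2}2U_i^2 .
\]
By induction, this holds for all $i<L$, and all $U_i$ are positive. Consequently,
\[
\frac1{U_{i+1}}\le\frac1{U_i}-\frac{\lambda^2/2}{1+\lambda^2U_i/2}
\le\frac1{U_i}-\frac{\lambda^2}4 .
\]
Summing gives $1/U_L\le5/\alpha-\lambda^2L/4=0$. This contradiction proves the claim.

It remains to estimate the utilities. Let $M=\lceil30/\tau\rceil$, so that
$1/M+M\epsilon\le\tau/20$. For a given $f$, choose $i\in[M]$ uniformly, run the
algorithm on $if/M$, and evaluate $f$ on the output. The result lies in $[0,1]$, and
by \cref{lem:utility} its mean is within $\tau/20$ of $\Psi(f)$. By Hoeffding's
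inequality, $O(\tau^{-2}\log L)$ repetitions for each function give estimates
$\hat U_i,\hat W_i$ that are all accurate to within $\tau/10$, with probability at
least $9/10$.

We answer \textsc{Yes} if and only if $\hat W_i\ge\hat U_i-3\tau/4$ for every $i<L$.
This answer is correct whenever the estimates are accurate. The procedure runs in
expected polynomial time, and stopping it at ten times a bound on its expected running
time adds at most $1/10$ to the error. Hence $NP\subseteq BPP$, which implies $NP=RP$.
\end{proof}

\begin{proof}[Proof of \cref{cor:proper}]
Choose $T=\mathrm{poly}(n)$ so that the regret per round is at most
$\epsilon=(\log_2n)^{-4}$. Given $f\in\cC_n$, run the player on
$f_1=\dots=f_T=f$, and output the set played in a uniformly random round. By
properness, every output law $\nu_g$ is a mixture of members of $\cD_n$. Hence
\[
\ip f{\nu_f}+\epsilon\ge\sup_{\nu\in\cD_n}\ip f\nu
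\ge\max\Big\{\ip f{\nu_g},\ \frac{C_0}{\log_2n}\OPT(f)\Big\}.
\]
This is a leader with $\pi=0$, and \cref{thm:leader} applies.
\end{proof}

\section{Proof of \cref{thm:truthful}}\label{app:truthful}

\begin{proof}
For (ii), take $k=b=n$, so that $2C_0/\log_2d=C_0/\log_2n$. With one agent, the
mechanism is a $(C_0/\log_2n,0)$-leader, where $\pi(f)$ is the expected payment on
report $f$. \cref{thm:leader} applies.

For (i), let $f$ be the sum of the reports, and let $\Phi_f$ be its extension under
\AlgR. If $f(\{a\})=0$, then $\Phi_f$ does not depend on $x_a$. We fix all such
coordinates at $0$, which does not change the maximum over $\cK$.

For the remaining coordinates, $G_a\ge(3/4)^kf(\{a\})$, since all other parts are
empty with probability at least $(3/4)^k$. Also,
$|p''(z)|=4b\,p'(z)^2/(1+bz)\ge2\alpha_b^2$ on $[0,1]$. By \cref{lem:hessian},
$\Phi_f$ is $\mu$-strongly concave in these coordinates, where $\log(1/\mu)$ is
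polynomial in the input size. In particular, it has a unique maximizer $x^*$. The
mechanism outputs $S=\AlgR(x^*)$, which has ratio $\alpha_b$ by \cref{thm:round}.

\paragraph{Sampling}
We have
\[
\Phi_f(x)=\sum_Cw_C\Big[1-\prod_{j}\Big(1-\sum_{a\in C\cap\Omega_j}p(x_a)\Big)\Big],
\qquad
p(z)=\frac1{4be}\int_1^{1+\ln(1+bz)}\frac{e^t}t\,\mathrm dt .
\]
Integrating the power series of $e^t/t$, we can evaluate $\Phi_f$ and its gradient to
$r$ bits in time polynomial in $r$ and the input size. The ellipsoid method
\citep{gls1988} then finds a feasible point with value within $\mu4^{-r}/2$ of the
optimum, again in polynomial time. By strong concavity, this point is within $2^{-r}$
of $x^*$.

To sample $S$ exactly, we draw one uniform number in $[0,1]$ for each part and compare
it with the cumulative sums of the $p(x^*_a)$. We increase the precision $r$ of both
until all comparisons are decided. Some comparison is undecided at precision $r$ with
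probability at most $\mathrm{poly}(d)\,2^{-r}$. The expected running time is therefore
polynomial.

\paragraph{Payments}
Let $f_{-i}$ be the sum of the reports of all agents other than $i$, and let $S_{-i}$
be the output of an independent run on $f_{-i}$. Agent $i$ pays
$f_{-i}(S_{-i})-f_{-i}(S)$. Suppose that its true valuation is $f_i$ and that its
report leads to the point $x$. Its expected value minus payment is then
\[
\Phi_{f_i+f_{-i}}(x)-\max_{x'\in\cK}\Phi_{f_{-i}}(x').
\]
The second term does not depend on the report of agent $i$, and the truthful report
maximizes the first. Hence the mechanism is truthful in expectation.
\end{proof}

\end{document}
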